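# Sample-Optimal Agnostic Boosting without Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An agnostic booster turns a learner that recovers a $\gamma$ fraction of the best achievable correlation into one that recovers nearly all of it. Ghai and Singh (2025) showed that this can be done efficiently with $O(d/\gamma^2\varepsilon^2)$ labeled examples, where $d$ is the VC dimension of the base class. Their booster also needs $O(d/\gamma^4\varepsilon^4)$ unlabeled examples, with which it follows the gradient of a specially designed population potential.

We give a shorter proof of this guarantee, and the proof shows that the unlabeled examples are unnecessary. We boost on one fixed sample, transfer the *hinge loss* of the averaged vote to the population, and then choose a threshold. The number of weak learner calls and the order of the labeled sample size are unchanged, and the error inherited from the weak learner is halved.

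## 1 Introduction

Boosting (Schapire, 1990; Freund and Schapire, 1997) assembles an accurate classifier out of crude ones. In the realizable case its analysis has two independent parts. One shows that the booster fits its training set, and then that the fit generalizes.

In the agnostic case this plan has appeared wasteful. Reaching excess error $\varepsilon$ takes about $1/\varepsilon^2$ rounds, and the usual VC and compression bounds for a majority vote grow with the number of voters. The result is a sample size of order $1/\varepsilon^4$ or worse, against $1/\varepsilon^2$ for Empirical Risk Minimization. Ghai and Singh (2024, 2025) therefore analyze each round directly on the population, following Kalai and Kanade (2009). Their second paper reaches $1/\varepsilon^2$ labeled examples by drawing new unlabeled examples in every round. *Can the classical two-part plan achieve the same bound?*

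It can, if one generalizes before rounding. The real-valued average of the weak hypotheses lies in the convex hull of the base class, so its hinge loss generalizes at a rate independent of the number of rounds. Rounding this average to a classifier then requires learning only one number.

### 1.1 Overview of contributions and techniques

**A short proof.** Let $H$ be the average of the weak hypotheses divided by $\gamma$, and let $h^*$ be the best classifier in the class. The proof consists of three comparisons.

1. On the sample, the hinge loss of $H$ is at most about that of $h^*$.
2. The sample and population hinge losses are close.
3. Some threshold of $H$ has hinge loss no larger than that of $H$.

The hinge loss of a binary classifier is one minus its correlation, so these comparisons give the theorem.

**What is removed.** The original proof uses a Huber potential, a lemma relating its derivatives to the correlation gap, a case analysis over two kinds of update, and concentration bounds in every round. None of these is needed here. The additions are the contraction inequality and a rounding step, each proved below in a few lines.

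**A stronger conclusion.** The booster draws no unlabeled data, and its sample size carries no logarithmic factor in $1/\gamma$ or $1/\varepsilon$.

### 1.2 Related work

Each of the three steps has a known source. The closest work is Brukhim et al. (2020, Section 3). Our boosting loop and Lemma 3.2 are their empirical agnostic booster and its analysis, specialized to online gradient descent (Zinkevich, 2003), with weights in $[0,1]$ instead of $[-1,1]$. They output a randomized classifier and generalize by sample compression, which Ghai and Singh (2024) tabulate as costing $(\log|\mathcal B|)/\gamma^4\varepsilon^6$ examples for a base class $\mathcal B$.

Lemma 3.4 is the standard argument from the margin theory of voting classifiers (Schapire et al., 1998; Koltchinskii and Panchenko, 2002; Bartlett and Mendelson, 2002). Lemma 3.5 is the threshold rounding that Kalai et al. (2008) use after $L_1$ regression. Our contribution is the observation that these pieces together give the optimal sample size. Boosting by relabeling is due to Kalai and Kanade (2009) and Feldman (2010). For boosting with soft margins, see Warmuth et al. (2007).

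Da Cunha et al. (2025) prove a lower bound of $\widetilde\Omega(d/\gamma^2\varepsilon^2)$ samples. They nearly match it without unlabeled data, also using margins, but in exponential time. Da Cunha et al. (2026) improve the running time, although the weak learner's sample size remains in the exponent. These two algorithms tolerate a much larger additive error in the weak learner than ours does, but they do not achieve $O(1/\gamma^2\varepsilon^2)$ calls. We know of no earlier booster that combines this number of calls with $O(d/\gamma^2\varepsilon^2)$ examples in total.

## 2 Problem setting

Let $\mathcal D$ be an unknown distribution on $\mathcal X\times\{\pm1\}$, and write $\operatorname{corr}_{\mathcal D}(h)=\mathbb E_{(x,y)\sim\mathcal D}[yh(x)]$. The goal is a classifier $\overline h:\mathcal X\to\{\pm1\}$ whose correlation is nearly the best attained in a class $\mathcal H$. The output may lie outside $\mathcal H$. We use the same weak learning assumption as Ghai and Singh (2025).

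**Definition 2.1 (Agnostic weak learner).** Let $\mathcal H,\mathcal B\subseteq\{\pm1\}^{\mathcal X}$ and $\gamma\in(0,1]$. An algorithm $\mathcal W$ is a $\gamma$-agnostic weak learner if the following holds for every distribution $\mathcal D'$ on $\mathcal X\times\{\pm1\}$. Given $m(\varepsilon_0,\delta_0)$ IID examples from $\mathcal D'$, it returns $W\in\mathcal B$ such that, with probability at least $1-\delta_0$,
$$\operatorname{corr}_{\mathcal D'}(W)\ge\gamma\max_{h\in\mathcal H}\operatorname{corr}_{\mathcal D'}(h)-\varepsilon_0 .$$

A call *succeeds* if this inequality holds. We fix $\varepsilon_0$ and $\delta_0$, put $d=\max\{1,\operatorname{VC}(\mathcal B)\}$, and make the customary measurability assumptions.

## 3 The algorithm and the main result

**Notation.** Let $h^*$ maximize $\operatorname{corr}_{\mathcal D}$ over $\mathcal H$. We identify a dataset with the uniform distribution on its entries. We write $z_+=\max\{z,0\}$, set $\operatorname{sign}(0)=1$, and let $\Pi(z)$ be the point of $[0,1]$ nearest to $z$.

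**Loss function.** The hinge loss of $f:\mathcal X\to\mathbb R$ is
$$L_{\mathcal D}(f)=\mathbb E_{(x,y)\sim\mathcal D}\big[(1-yf(x))_+\big].$$
If $h$ takes values in $\{\pm1\}$, then $L_{\mathcal D}(h)=1-\operatorname{corr}_{\mathcal D}(h)$.

**Description of the algorithm.** Each training example carries a weight, which is the probability that its label is passed on without being randomized. The weight rises when the latest weak hypothesis errs on the example and falls otherwise, within the limits $0$ and $1$. Every weak hypothesis receives the same vote.

> **Algorithm 1: Agnostic boosting on a fixed sample**
>
> **Inputs:** a sampler for $\mathcal D$, a weak learner $\mathcal W$, and parameters $\eta,T,S,S_0,m$.
>
> 1. Draw a dataset $\widehat D$ of $S$ labeled examples, and set $w_1\equiv\frac12$ on it.
> 2. For $t=1,\dots,T$:
>    - Let $\mathcal D_t$ pick $(x,y)$ uniformly from $\widehat D$, keep $y$ with probability $w_t(x,y)$, and otherwise replace it by a uniformly random sign.
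>    - Run $\mathcal W$ on $m$ independent draws from $\mathcal D_t$ to obtain $W_t$.
>    - Set $w_{t+1}=\Pi(w_t+\eta r_t)$, where $r_t(x,y)=1-yW_t(x)/\gamma$.
> 3. Let $H=\frac1{\gamma T}\sum_{t=1}^TW_t$, and let $h_\theta=\operatorname{sign}(H-\theta)$ for $\theta\in\mathbb R$.
> 4. Draw a new dataset $\widehat D_0$ of $S_0$ labeled examples. Output a classifier $\overline h\in\{h_\theta:\theta\in\mathbb R\}$ of largest correlation on $\widehat D_0$.

Step 4 amounts to sorting the values of $H$ on $\widehat D_0$. Apart from this and the $T$ weak learner calls, the work is $O(T(S+S_0+m))$ arithmetic operations, random draws and evaluations of base hypotheses.

### 3.1 Main result on sample-optimal agnostic boosting

**Theorem 3.1 (Main theorem).** *Let $\varepsilon\in(0,2)$ and $\delta\in(0,1)$. Set $T=\lceil2/\gamma^2\varepsilon^2\rceil$, $\eta=\gamma/(4\sqrt T)$ and $m=m(\varepsilon_0,\delta_0)$. There are sample sizes*
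$$S=O\Big(\frac{d+\log(1/\delta)}{\gamma^2\varepsilon^2}\Big),\qquad S_0=O\Big(\frac{1+\log(1/\delta)}{\varepsilon^2}\Big)$$
*such that, with probability at least $1-\delta-T\delta_0$, the output of Algorithm 1 satisfies*
$$\operatorname{corr}_{\mathcal D}(\overline h)\ge\max_{h\in\mathcal H}\operatorname{corr}_{\mathcal D}(h)-\frac{\varepsilon_0}{\gamma}-\varepsilon .$$
*The algorithm calls the weak learner $T$ times, and draws $S+S_0$ labeled examples and no unlabeled ones.*

For larger $\varepsilon$ or $\delta$ there is nothing to prove. The theorem meets every bound in Theorem 3.1 of Ghai and Singh (2025), under the same assumption and with the same success probability. In both, the output is a deterministic binary classifier. The table suppresses the dependence on $\delta$, as their statement does.

| | Ghai and Singh (2025) | Theorem 3.1 |
|---|---|---|
| Correlation gap | $2\varepsilon_0/\gamma+\varepsilon$ | $\varepsilon_0/\gamma+\varepsilon$ |
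| Weak learner calls | $2/\gamma^2\varepsilon^2$ | $2/\gamma^2\varepsilon^2$, rounded up |
| Draws per call | $m(\varepsilon_0,\delta_0)+O(1/\gamma^2\varepsilon^2)$ | $m(\varepsilon_0,\delta_0)$ |
| Labeled examples | $O(d/\gamma^2\varepsilon^2)$ | $O(d/\gamma^2\varepsilon^2)$ |
| Unlabeled examples | $O(d/\gamma^4\varepsilon^4)$ | $0$ |

Changing the booster is part of the simplification. Since their statement names their own algorithm, Appendix A also gives a short verification for that algorithm. Nothing in the main text depends on it.

### 3.2 Proof of the main result

We first show that $H$ fits the sample. This step is deterministic.

**Lemma 3.2.** *If all $T$ calls succeed, then*
$$L_{\widehat D}(H)\le L_{\widehat D}(h^*)+\frac{\varepsilon_0}\gamma+\frac1{\gamma\sqrt T}.$$

*Proof.* Fix an example $(x,y)$ and $q\in\{0,1\}$. Since $\Pi$ does not increase the distance to $q$, and $|r_t|\le2/\gamma$,
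$$(w_{t+1}-q)^2\le(w_t-q)^2-2\eta(q-w_t)r_t+4\eta^2/\gamma^2 .$$
Summing over $t$ gives $2\eta\sum_t(q-w_t)r_t\le\frac14+4\eta^2T/\gamma^2=\frac12$. The average of the $r_t$ is $1-yH(x)$. Dividing by $2\eta T=\gamma\sqrt T/2$ and maximizing over $q$, we get
$$(1-yH(x))_+\le\frac1T\sum_{t=1}^Tw_tr_t+\frac1{\gamma\sqrt T}.\tag{1}$$
By construction, $\operatorname{corr}_{\mathcal D_t}(h)=\mathbb E_{\widehat D}[w_t\,yh(x)]$ for every $h$. Success of call $t$ therefore gives
$$\mathbb E_{\widehat D}[w_tr_t]=\mathbb E_{\widehat D}[w_t]-\frac{\operatorname{corr}_{\mathcal D_t}(W_t)}\gamma\le\mathbb E_{\widehat D}\big[w_t\,(1-yh^*(x))\big]+\frac{\varepsilon_0}\gamma\le L_{\widehat D}(h^*)+\frac{\varepsilon_0}\gamma ,$$
where the last step uses $w_t\le1$ and $1-yh^*(x)\ge0$. Averaging (1) over $\widehat D$ finishes the proof. ∎

To pass to the population we use three textbook facts. For a bounded set $A\subseteq\mathbb R^n$, let $\mathcal R(A)=\mathbb E_\sigma\sup_{a\in A}\frac1n\sum_i\sigma_ia_i$, where the $\sigma_i$ are independent uniform signs. For a function class $\mathcal F$ and a sample $Z=(z_1,\dots,z_n)$, let $\mathcal F|_Z=\{(f(z_i))_{i\le n}:f\in\mathcal F\}$.

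**Theorem 3.3 (Standard Rademacher bounds).**

**(a)** (Mohri et al., 2018, Theorem 3.3, applied in both directions.) *If the functions in $\mathcal F$ take values in $[0,b]$ and $Z$ is an IID sample, then with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\Big|\mathbb Ef-\frac1n\sum_if(z_i)\Big|\le2\,\mathbb E_Z\mathcal R(\mathcal F|_Z)+b\sqrt{\frac{\log(2/\delta)}{2n}}.$$

**(b)** (Dudley, 1978; see Boucheron et al., 2005, Section 3.) *There is a universal constant $c$ such that $\mathcal R(\mathcal G|_Z)\le c\sqrt{k/n}$ for every $\{\pm1\}$-valued class $\mathcal G$ of VC dimension at most $k$.*

**(c)** (Contraction; Shalev-Shwartz and Ben-David, 2014, Lemma 26.9.) *If $\varphi_1,\dots,\varphi_n:\mathbb R\to\mathbb R$ are $1$-Lipschitz, then $\mathcal R(\{(\varphi_i(a_i))_{i\le n}:a\in A\})\le\mathcal R(A)$.*

Parts (a) and (b) form the usual proof of the VC uniform convergence bound that Ghai and Singh also quote. Only (c) is additional, and we recall its proof. Remove the maps $\varphi_i$ one at a time. With the other signs fixed and their terms collected in $g(a)$,
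$$\begin{aligned}\mathbb E_{\sigma_i}\sup_a\,[\sigma_i\varphi_i(a_i)+g(a)]&=\tfrac12\sup_{a,a'}\,[\varphi_i(a_i)-\varphi_i(a_i')+g(a)+g(a')]\\&\le\tfrac12\sup_{a,a'}\,[\,|a_i-a_i'|+g(a)+g(a')]=\mathbb E_{\sigma_i}\sup_a\,[\sigma_ia_i+g(a)].\end{aligned}$$
The last equality uses the symmetry between $a$ and $a'$ to drop the absolute value.

**Lemma 3.4.** *There is a universal constant $C$ with the following property. Let $k,\lambda\ge1$, let $\mathcal G\subseteq\{\pm1\}^{\mathcal X}$ have VC dimension at most $k$, and let $Z\sim\mathcal D^n$. With probability at least $1-\delta$, every $f\in\lambda\cdot\operatorname{conv}(\mathcal G)$ satisfies*
$$|L_{\mathcal D}(f)-L_Z(f)|\le C\lambda\sqrt{\frac{k+\log(1/\delta)}n}.$$

*Proof.* The maps $u\mapsto(1-y_iu)_+$ are $1$-Lipschitz, and a linear function has the same supremum over a set as over its convex hull. By (c) and (b), the hinge losses of these $f$ thus have Rademacher complexity at most
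$$\mathcal R\big(\lambda\operatorname{conv}(\mathcal G)|_Z\big)=\lambda\,\mathcal R(\mathcal G|_Z)\le c\lambda\sqrt{k/n}.$$
These losses take values in $[0,2\lambda]$, so (a) gives the claim. ∎

The last lemma says that rounding costs nothing.

**Lemma 3.5.** $\ \inf_\theta L_{\mathcal D}(h_\theta)\le L_{\mathcal D}(H)$.

*Proof.* Fix $(x,y)$ and draw $\theta$ uniformly from $[-1,1]$. If $h_\theta(x)\ne y$, then $y\theta\ge yH(x)$, an event of probability at most $\frac12(1-yH(x))_+$. A wrong prediction has hinge loss $2$ and a correct one has hinge loss $0$. Averaging over $(x,y)$ gives $\mathbb E_\theta L_{\mathcal D}(h_\theta)\le L_{\mathcal D}(H)$. ∎

*Proof of Theorem 3.1.* Conditionally on the past, each call receives IID examples from a fixed distribution $\mathcal D_t$. So all calls succeed except with probability at most $T\delta_0$.

Let $\alpha=\varepsilon/16$, and take
$$S=\Big\lceil\frac{C^2(d+\log(3/\delta))}{\gamma^2\alpha^2}\Big\rceil,\qquad S_0=\Big\lceil\frac{C^2(1+\log(3/\delta))}{\alpha^2}\Big\rceil .$$
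By Lemma 3.4, each of the following fails with probability at most $\delta/3$.

1. $|L_{\mathcal D}(H)-L_{\widehat D}(H)|\le\alpha$. Take $\mathcal G=\mathcal B$ and $\lambda=1/\gamma$. The bound is uniform, so it applies although $H$ depends on $\widehat D$.
2. $|L_{\mathcal D}(h^*)-L_{\widehat D}(h^*)|\le\alpha$. Take $\mathcal G=\{h^*\}$ and $\lambda=1$.
3. $|L_{\mathcal D}(h_\theta)-L_{\widehat D_0}(h_\theta)|\le\alpha$ for all $\theta$. Condition on $H$, which is independent of $\widehat D_0$, and take $\mathcal G=\{h_\theta:\theta\in\mathbb R\}$ and $\lambda=1$. The thresholds of a fixed function have VC dimension at most $1$.

When all these events hold,
$$\begin{aligned}
L_{\mathcal D}(\overline h)&\le\inf_\theta L_{\mathcal D}(h_\theta)+2\alpha&&\text{(event 3 and the choice of }\overline h\text{)}\\
&\le L_{\widehat D}(H)+3\alpha&&\text{(Lemma 3.5 and event 1)}\\
&\le L_{\mathcal D}(h^*)+\frac{\varepsilon_0}\gamma+\frac1{\gamma\sqrt T}+4\alpha&&\text{(Lemma 3.2 and event 2).}
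\end{aligned}$$
The last two terms sum to at most $\varepsilon/\sqrt2+\varepsilon/4<\varepsilon$. Both $\overline h$ and $h^*$ are binary, so substituting $L_{\mathcal D}=1-\operatorname{corr}_{\mathcal D}$ proves the theorem. ∎

## 4 Unlabeled sample efficiency and covariate shift

Ghai and Singh (2025) prove two refinements, each with a separate algorithm. Their Theorem 4.1 lowers the number of unlabeled examples to $O((\log|\mathcal B|)/\gamma^3\varepsilon^3)$ for finite $\mathcal B$. Their Theorem 5.1 lets the unlabeled examples come from a shifted distribution, at a cost depending on a density ratio. Algorithm 1 meets the accuracy and resource bounds of both, because $\operatorname{VC}(\mathcal B)\le\log_2|\mathcal B|$ and it never requests an unlabeled example.

## 5 Conclusion

Efficient, sample-optimal agnostic boosting follows from fitting one sample and applying uniform convergence to the real-valued vote. The number of rounds then plays no part in the sample size, and unlabeled data is not needed.

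## References

- P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- N. Brukhim, X. Chen, E. Hazan and S. Moran. Online agnostic boosting via regret minimization. *NeurIPS*, 2020. arXiv:2003.01150.
- A. da Cunha, M. M. Høgsgaard, A. Paudice and Y. Sun. Revisiting agnostic boosting. *NeurIPS*, 2025. arXiv:2503.09384.
- A. da Cunha, M. M. Høgsgaard and A. Paudice. Sample-near-optimal agnostic boosting with improved running time. *ALT*, 2026. arXiv:2601.11265.
- R. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 1978.
- V. Feldman. Distribution-specific agnostic boosting. *ICS*, 2010. arXiv:0909.2927.
- Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
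- U. Ghai and K. Singh. Sample-efficient agnostic boosting. *NeurIPS*, 2024. arXiv:2410.23632.
- U. Ghai and K. Singh. Sample-optimal agnostic boosting with unlabeled data. *ICML*, 2025. arXiv:2503.04706.
- A. Kalai and V. Kanade. Potential-based agnostic boosting. *NIPS*, 2009.
- A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 2008.
- V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 2002.
- M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.
- R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.
- R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.
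- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- M. Warmuth, K. Glocer and G. Rätsch. Boosting algorithms for maximizing the soft margin. *NIPS*, 2007.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A: The original algorithm

For completeness, we verify the bound $2\varepsilon_0/\gamma+\varepsilon$ for the algorithm of Ghai and Singh (2025) itself. Unlike Section 3, this is a condensed form of their argument. The last step replaces their case analysis of signs with a one-line inequality used by Feldman (2010).

**The algorithm.** Let $\operatorname{clip}$ be the projection onto $[-1,1]$. Start from $H_1=0$, and write $f_t=\operatorname{clip}(H_t)$ and $s_t=\operatorname{sign}(H_t)$. In round $t$, the distribution $\mathcal D_t$ is an equal mixture of a fixed labeled sample $\widehat D$ of size $S$ and a fresh unlabeled sample $\widehat D_t$ of size $U$. The unlabeled points receive random labels of mean $-f_t(x)$, so
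$$2\operatorname{corr}_{\mathcal D_t}(g)=\mathbb E_{\widehat D}[yg(x)]-\mathbb E_{\widehat D_t}[f_t(x)g(x)].$$
From $m$ draws of $\mathcal D_t$, the algorithm obtains a weak hypothesis $W_t$ and its empirical correlation $c_t$. It sets $H_{t+1}=H_t+\eta g_t$, where $g_t=W_t/\gamma$ if $c_t>\tau$ and $g_t=-s_t$ otherwise. It outputs the best $s_t$ on $S_0$ fresh labeled examples.

We give $m(\varepsilon_0,\delta_0)$ of the $m$ draws to the weak learner and use the rest for $c_t$, as the appeal to Hoeffding's inequality in their proof requires. If the same draws serve both purposes, Lemma 3.4 gives the same accuracy with $O(d/\gamma^2\varepsilon^2)$ further draws from $\mathcal D_t$, which cost no new examples.

**Parameters.** Put $\alpha=\varepsilon/8$, $\eta=\gamma^2\alpha$, $\tau=3\gamma\alpha/2$ and $T=\lceil2/\gamma^2\alpha^2\rceil$. Let $\ell=\log(2T/\delta)$, a factor their statement suppresses. With large enough constants, take $S$ and $U$ of order $(d+\ell)/\gamma^2\alpha^2$, $S_0$ of order $\ell/\alpha^2$, and $m-m(\varepsilon_0,\delta_0)$ of order $\ell/\gamma^2\alpha^2$.

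**Proof of the guarantee.** Let $A_t(g)=\mathbb E_{\mathcal D}[(y-f_t(x))g(x)]$. With probability at least $1-\delta-T\delta_0$, every call succeeds and the following hold for all $t$:

- $|2\operatorname{corr}_{\mathcal D_t}(g)-A_t(g)|\le\gamma\alpha$ for all $g\in\mathcal B\cup\{h^*\}$;
- $|c_t-\operatorname{corr}_{\mathcal D_t}(W_t)|\le\gamma\alpha/2$;
- the final sample estimates $\operatorname{corr}_{\mathcal D}(s_t)$ to within $\alpha$.

The first item follows from Theorem 3.3, applied to the $[0,2]$-valued functions $1-yg(x)$ and, conditionally on the past, $1-f_t(x)g(x)$. The other two follow from Hoeffding's inequality. In each case we take a union bound over $t$.

For fixed $(x,y)$, the function $y-\operatorname{clip}(z)$ is $1$-Lipschitz in $z$, and $H_t(x)$ moves by at most $\eta/\gamma$ per round. Comparing a Riemann sum with its integral gives
$$\sum_{t=1}^T(y-f_t(x))\,\eta g_t(x)\le\int_0^{H_{T+1}(x)}(y-\operatorname{clip}(z))\,dz+\frac{T\eta^2}{2\gamma^2}\le\frac12+\frac{T\eta^2}{2\gamma^2}.$$
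Taking expectations and dividing by $\eta T$, we find a round $t$ with $A_t(g_t)\le\alpha/4+\alpha/2<\alpha$.

In that round $c_t\le\tau$, since otherwise $A_t(g_t)\ge(2\tau-2\gamma\alpha)/\gamma=\alpha$. Hence $g_t=-s_t$ and $\operatorname{corr}_{\mathcal D_t}(W_t)\le2\gamma\alpha$. Success of the call then gives $A_t(h^*)\le5\alpha+2\varepsilon_0/\gamma$. Since $f_th^*\le|f_t|=f_ts_t$ pointwise,
$$\operatorname{corr}_{\mathcal D}(h^*)-\operatorname{corr}_{\mathcal D}(s_t)\le A_t(h^*)+A_t(-s_t)\le6\alpha+\frac{2\varepsilon_0}\gamma .$$
The final selection loses at most $2\alpha$ more, for a total of $2\varepsilon_0/\gamma+\varepsilon$. ∎
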